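\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{dfn}{Definition}

\title{How many copies must be measured jointly\\ to learn phase states non-adaptively?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $d\ge2$, an $n$-qubit degree-$d$ binary phase state can be learned from $\Theta(n^{d-1})$ copies by one joint measurement, while non-adaptive single-copy measurements need $\Theta(n^d)$ copies. We study how much of this saving survives when only $k$ copies can be measured at a time. The measurements are arbitrary, but are chosen non-adaptively. For every fixed $d\geq3$ we show that $\Omega(n^d/k^{1/(d-1)})$ copies are necessary, so a sample-optimal learner has to measure a constant fraction of all its copies jointly. For fixed $d\geq6$ we show that the sample complexity stays $\Theta(n^d)$ for all $k\leq cn^{d-5}$, where $c>0$ depends on $d$. For quadratic phase states over $\ZZ_q$, with $q\geq2$ fixed, we find an exact threshold: the sample complexity is $\Theta(n^2)$ if $k<q$ and $\Theta(n)$ if $k\geq q$.
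\end{abstract}

\section{Introduction}

The number of copies needed to learn a quantum state depends on how those copies may be measured. A joint measurement can be much more informative than separate measurements, but all the copies it acts on must be held coherently. It therefore matters whether an advantage due to joint measurements is already available from a few copies at a time. For graph states it is: Bell measurements on pairs of copies attain the optimal sample complexity up to a constant factor~\cite{Rot,Mon}.

In this work we study this question for \emph{phase states},
\[
\ket{\psi_f}=2^{-n/2}\sum_{x\in\{0,1\}^n}\omega_q^{f(x)}\ket{x},
\qquad
f(x)=\sum_{1\leq|J|\leq d}\alpha_J\prod_{j\in J}x_j \pmod q,
\]
where $\omega_q=e^{2\pi i/q}$ and $\alpha_J\in\ZZ_q$. We write $\calP_q(n,d)$ for the set of these polynomials. The constant term is omitted because it only changes the global phase. The states with $q=2$ are called \emph{binary}, and those with general $q$ are called \emph{generalized}.

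Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY} determined the two extremes for binary phase states of fixed degree $d\geq2$. The sample complexity is $\Theta(n^d)$ for non-adaptive single-copy measurements and $\Theta(n^{d-1})$ for unrestricted measurements. Their second algorithm measures all of its copies at once. They observed that Bell sampling has no evident extension to degree $3$, because it produces a different random derivative of $f$ each time. This leads to our question: can some other measurement on a few copies recover the factor $n$?

\subsection{Summary of contributions and applications}

A \emph{non-adaptive $k$-copy learner} divides its copies into blocks of size at most $k$, applies an arbitrary POVM to each block, and processes the outcomes classically with no time limit. The blocks and POVMs may be random, but do not depend on earlier outcomes. The single-copy lower bound of~\cite{ABDY} is proved under the same assumption. Let $M_q(n,d,k)$ be the least number of copies with which such a learner identifies every $f\in\calP_q(n,d)$ with probability at least $2/3$. Throughout, $d$ and $q$ are fixed, while $k$ may grow with $n$.

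Our main result is that for $d\geq3$ the large joint measurement of~\cite{ABDY} cannot be avoided in this model. We prove that $k$ copies of a random binary phase state reveal $O(k^{d/(d-1)})$ bits, however large $n$ is. Hence $M_2(n,d,k)=O(n^{d-1})$ is possible only if $k=\Omega(n^{d-1})$. For $d\geq6$, blocks of up to $cn^{d-5}$ copies save at most a constant factor over single copies. In degree $2$, the block size at which the factor $n$ appears is exactly the modulus $q$. Table~\ref{tab} collects the bounds. The lower bounds for $q=2$ extend to every even $q$, because the binary states are then a subfamily. Our results thus determine $M_q(n,d,k)$ up to a constant factor for every fixed $k$, every $d\geq2$ and every even $q$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Family & Block size & Sample complexity & Reference\\ \hline
Binary, $d\geq2$ & $k=1$ & $\Theta(n^d)$ & \cite{ABDY}\\
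Binary, $d\geq2$ & $k\geq Cn^{d-1}$ & $\Theta(n^{d-1})$ & \cite{ABDY}\\
Binary, $d=2$ & $k=2$ & $\Theta(n)$ & \cite{Rot,Mon,AS}\\ \hline
Binary, $d\geq3$ & any $k$ & $\Omega(n^d/k^{1/(d-1)})$ & Theorem~\ref{thm:all}\\
Binary, $d\geq6$ & $k\leq cn^{d-5}$ & $\Theta(n^d)$ & Theorem~\ref{thm:flat}\\
Modulus $q\ge2$, $d=2$ & $k<q$ & $\Theta(n^2)$ & Theorem~\ref{thm:quad}\\
Modulus $q\ge2$, $d=2$ & $k\geq q$ & $\Theta(n)$ & Theorem~\ref{thm:quad}\\ \hline
\end{tabular}
\caption{Non-adaptive $k$-copy learning. The constants $c,C>0$ depend on $d$.}
\label{tab}
\end{table}

\paragraph{Learning with limited coherence.}
The closest earlier tradeoff is due to Arunachalam and Schatzki~\cite{AS}: non-adaptive learning of stabilizer states with $1\leq s\leq n$ qubits of memory takes $\Theta(n^2/s)$ copies. This covers the range between one and two copies. Their lower bound charges $O(1)$ bits of information per stored qubit, so once a whole copy is stored it gives no more than Holevo's bound. We know of no earlier lower bound beyond Holevo's for learning $\calP_q(n,d)$ with $k\geq2$. Recent upper bounds for generalized phase states appear in~\cite{ZL,ELS}.

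\paragraph{Hierarchies of multi-copy measurements.}
Hierarchies in the number of jointly measured copies are known for testing and estimation problems, with exponential gaps~\cite{CCHL,NTGK,YLD}. Theorem~\ref{thm:quad} gives a non-adaptive hierarchy for identifying explicit pure states, with a step at every integer. For example, the states obtained from $\ket{+}^{\otimes n}$ by $S$ and controlled-$S$ gates have $q=4$. Measuring three copies at a time saves only a constant factor, and measuring four saves a factor $\Theta(n)$. By Fact~\ref{fact:shadow} and Holevo's bound, no family whose pairwise fidelities are bounded away from $1$ has a gap of larger order.

\paragraph{Hypergraph states and designs.}
Binary phase states are also known as hypergraph states. Alrabiah, Arunachalam, Grewal and Wright~\cite{AAGW} showed that they form approximate designs of order $\Omega(n^{\lfloor(d-1)/2\rfloor})$ in trace distance, using the Reed--Muller decoding bound of~\cite{ASW}. We need multiplicative control of the moments of every outcome probability, which their trace-distance bound does not supply. Our theorems are instances of information locking~\cite{DHLST}: the blocks together determine $f$, but very little can be read from any one of them.

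\subsection{Proof sketch}

As in~\cite{ABDY}, we bound information through the fourth moment of a measurement amplitude. For $k$ copies this moment is a sum over four $k$-tuples of points whose phases cancel for every $f$. When $k=1$ the points must be equal in pairs. For larger $k$ there are many other cancellations, and each lower bound controls them in a different way.

\paragraph{Arbitrary block size.}
We fix the first $m\approx k^{1/(d-1)}$ bits of every copy, at a cost of $O(km)$ bits of information. These prefixes act as labels. Since $d\geq3$, the coefficient of a quadratic monomial in the next $m$ variables is a random polynomial of the label, so different copies see different quadratic phases. An encoding argument shows that the surviving quadruples are paired up to shifts with short descriptions. We then double the length of the labels and repeat. Recursions on the number of qubits also underlie the explicit locking schemes of~\cite{FHS}.

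\paragraph{Block size up to $cn^{d-5}$.}
Here we show that typical tuples take part in no unpaired cancellation at all. Write the points of a cancellation as the rows of a matrix. After fixing a small fraction of the columns, every other column acts on the linear relations among the evaluation vectors almost as a linear function would. If these columns were nearly arbitrary on a quarter of the rows, a long-code test would build from them a degree-$4$ multiplier that deletes most other rows. Too many relations would then remain. So the columns are compressible, which is unlikely for random points.

\paragraph{Degree two.}
The cancellations are now indexed by isotropic subgroups of $\ZZ_q^{4k}$, much as for stabilizer states~\cite{GNW}. An entropy inequality shows that a subgroup can contribute more than $1$ only if two distinct $k$-bit strings have Hamming distance divisible by $q$. This first happens at $k=q$, for the strings $0^q$ and $1^q$. Our algorithm projects onto their span.

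\subsection{Open questions}

\emph{The remaining window.} We do not determine $M_2(n,d,k)$ between $k\approx n^{d-5}$ and $k\approx n^{d-1}$, or for growing $k=o(n^{d-1})$ when $d\in\{3,4,5\}$. Is it $\Theta(n^d)$ for all $d\geq3$ and $k\leq cn^{d-1}$?

\emph{Adaptivity.} Our lower bounds do not cover adaptive learners. The restriction matters for $d=q=2$, where adaptive single-copy measurements need only $O(n)$ copies~\cite{BEGMS}. Does the threshold $k=q$ survive adaptivity for $q\geq3$?

\emph{Runtime.} The classical processing in our $q$-copy algorithm takes time $2^{O(n)}$. Can it be made polynomial for every $q$, with the same block size and $O(n)$ copies?

\paragraph{Organization.}
Section~\ref{sec:pre} reduces the lower bounds to moment estimates. Sections~\ref{sec:all} and~\ref{sec:flat} treat binary phase states, and Section~\ref{sec:quad} treats quadratic generalized phase states. These three sections are independent of one another.

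\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Logarithms are in base $2$. Implied constants depend only on $d$ and $q$. For $y\in\FF_2^m$, let $\ev_r(y)$ be the vector of values at $y$ of all multilinear monomials of degree at most $r$, including the constant monomial. Put
\[
D_r(m)=\binom{\lfloor m/2\rfloor}{\leq r}=\Omega(m^r).
\]
We write $*$ for the coordinatewise product of vectors. A set $A\subseteq\FF_2^t$ \emph{shatters} $J\subseteq[t]$ if its projection onto the coordinates in $J$ is all of $\FF_2^J$.

\subsection{Useful lemmas}

\begin{fact}[\cite{Wei,BHL}]\label{fact:rank}
The vectors $\ev_r(y)$ of any $2^a$ distinct points span a space of dimension at least $\binom{a}{\leq r}$. Consequently, for uniform $y\in\FF_2^m$, a fixed subspace of dimension less than $D_r(m)$ contains $\ev_r(y)$ with probability at most $2^{-m/2}$. In particular, the evaluation vectors of $k\leq D_r(m)$ independent uniform points are linearly independent except with probability $k2^{-m/2}$.
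\end{fact}

\begin{fact}[Dvir and Moran~\cite{DM}]\label{fact:dm}
If $A\subseteq\FF_2^t$ and $A+A$ shatters no set of size greater than $D$, then $|A|\leq2\binom{t}{\leq\lfloor D/2\rfloor}$.
\end{fact}

\begin{fact}[Bonami's lemma, {\cite[Chapter 9]{OD}}]\label{fact:bonami}
A polynomial $\phi$ of degree at most $k$ in independent uniform signs satisfies $\EE|\phi|^4\leq9^k(\EE|\phi|^2)^2$.
\end{fact}
The complex case follows from the real one by the triangle inequality for $(\mathrm{Re}\,\phi)^2+(\mathrm{Im}\,\phi)^2$.

\begin{fact}[Classical shadows~\cite{HKP}]\label{fact:shadow}
Suppose an unknown state belongs to a fixed list of $N\geq2$ pure states with pairwise fidelities at most $1-\gamma$. Measuring $O(\gamma^{-2}\log N)$ copies in independent random Clifford bases suffices to identify it with probability $0.9$. The list is needed only in the classical processing.
\end{fact}

\subsection{Measurements}

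Let $f$ be uniform in $\calP_q(n,d)$. The \emph{accessible information} $\Acc_q(n,d,k)$ is the largest mutual information $I(f;o)$ between $f$ and the outcome $o$ of a POVM on $\ket{\psi_f}^{\otimes k}$.

\begin{lemma}\label{lem:fano}
If $\Acc_q(n,d,j)\leq\gamma j$ for all $j\leq k$, then $M_q(n,d,k)\geq(\tfrac23\log|\calP_q(n,d)|-1)/\gamma$.
\end{lemma}
\begin{proof}
Fix the learner's randomness so that its average success probability is at least $2/3$. By non-adaptivity the outcomes are independent given $f$. Their joint information about $f$ is therefore at most the sum over the blocks, which is at most $\gamma$ times the number of copies. Fano's inequality gives the claim.
\end{proof}

To bound $\Acc$ it suffices to consider finite rank-one POVMs~\cite{Dav}. Write the elements as $2^{nk}Q(o)\proj{v_o}$, where the $v_o$ are unit vectors and $Q$ is a probability distribution. For a function $v$ of $X=(x_1,\dots,x_k)\in(\{0,1\}^n)^k$, define
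\[
\phi_v(f)=\sum_Xv(X)\,\omega_q^{f(x_1)+\dots+f(x_k)}.
\]
With $v_o(X)=\langle v_o|X\rangle$ we have $\Pr(o|f)=Q(o)|\phi_{v_o}(f)|^2$. Let $\calG$ be a set of tuples. Applying the POVM to the projection of $\ket{\psi_f}^{\otimes k}$ onto their span gives, for every $f$,
\begin{equation}\label{eq:complete}
\sum_oQ(o)\,|\phi_{v_o1_{\calG}}(f)|^2=\Pr[X\in\calG],
\end{equation}
where $X$ is uniform.

\begin{lemma}\label{lem:moment}
Let $\phi(o,f)=\phi_{v_o}(f)$, and take norms with respect to independent $o\sim Q$ and uniform $f$. For every $p>2$,
\[
I(f;o)\leq\frac{2p}{p-2}\log\|\phi\|_p.
\]
\end{lemma}
\begin{proof}
The mutual information is at most the average relative entropy of $\Pr(\cdot|f)$ with respect to $Q$, which equals $\EE\,|\phi|^2\log|\phi|^2$. Since $\EE|\phi|^2=1$, Jensen's inequality bounds this by $\frac2{p-2}\log\EE|\phi|^p$.
\end{proof}

\section{Learning binary phase states with arbitrary block size}\label{sec:all}

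\begin{theorem}\label{thm:all}
Fix $d\geq3$. For all $n$ and $k$ we have $\Acc_2(n,d,k)=O(k^{d/(d-1)})$. Hence a non-adaptive $k$-copy learner needs
\[
M_2(n,d,k)=\Omega\big(n^d/k^{1/(d-1)}\big)
\]
copies. In particular, if it uses $O(n^{d-1})$ copies, then $k=\Omega(n^{d-1})$.
\end{theorem}

The information bound is optimal as a function of $k$ alone, since the algorithm of~\cite{ABDY} extracts $\Omega(n^d)$ bits from $O(n^{d-1})$ copies. We first analyze a single step of the recursion.

\subsection{Averaging over one group of variables}

Fix labels $y=(y_1,\dots,y_k)\in(\FF_2^m)^k$ and an integer $\rho\geq1$. Let $\calS(y,\rho)$ be the set of pairs $a,b\in(\FF_2^\rho)^k$ such that
\begin{equation}\label{eq:S}
\sum_{i=1}^k\ev_{d-2}(y_i)\otimes(a_i\otimes b_i+b_i\otimes a_i)=0.
\end{equation}
A \emph{box} is a set of pairs $(a,b)$ obtained by prescribing, for each $i$, the value of one of the three vectors $a_i$, $b_i$, $a_i+b_i$.

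\begin{lemma}\label{lem:step}
Suppose the vectors $\ev_{d-1}(y_i)$ are linearly independent and $\calS(y,\rho)$ is covered by $K$ boxes. Let $h$ be a uniformly random polynomial of degree at most $d$ on $\FF_2^m\times\FF_2^\rho$ in which every monomial contains one of the last $\rho$ variables. Then for every $\alpha:(\FF_2^\rho)^k\to\mathbb C$,
\[
\EE_h\Big|\sum_z\alpha(z)(-1)^{\sum_ih(y_i,z_i)}\Big|^4\leq K\|\alpha\|_2^4.
\]
\end{lemma}
\begin{proof}
Expand the fourth power. A quadruple $z^1,\dots,z^4$ survives the average only if every allowed monomial sums to zero over the $4k$ points $(y_i,z_i^s)$. The monomials that are linear in $z$ give
\[
\sum_i\ev_{d-1}(y_i)\otimes(z_i^1+z_i^2+z_i^3+z_i^4)=0.
\]
By linear independence the quadruple has the form $(z,z+a,z+b,z+a+b)$. The monomials that are quadratic in $z$ then give the off-diagonal entries of Eq.~\eqref{eq:S}, and the diagonal entries vanish identically. So it suffices to show, for each box $B$, that
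\[
\sum_{(a,b)\in B}\sum_z|\alpha(z)\,\alpha(z+a)\,\alpha(z+b)\,\alpha(z+a+b)|\leq\|\alpha\|_2^4.
\]
If $a_i$ is prescribed, the $i$th entries of the four arguments are $\xi,\ \xi+a_i,\ \xi',\ \xi'+a_i$, where $\xi,\xi'\in\FF_2^\rho$ are free. The other two cases are symmetric. Thus each of the $2k$ free variables occurs in exactly two factors, and each factor is a translate of $|\alpha|$ in its own $k$ variables. Applying Cauchy--Schwarz to one variable at a time proves the inequality, which is a case of Finner's~\cite{Fin}.
\end{proof}

If $y_1,\dots,y_k$ are themselves linearly independent, then so are the $\ev_{d-2}(y_i)$, because $d\geq3$. Eq.~\eqref{eq:S} then forces one of $a_i,b_i,a_i+b_i$ to vanish for each $i$. In this case Lemma~\ref{lem:step} applies with $K=3^k$, for every $\rho$. The next lemma handles shorter labels.

\begin{lemma}\label{lem:cover}
Let $7\leq m\leq2k$. With probability at least $1-2^{-m}$ over uniform $y$, for every $\rho\leq m$ the set $\calS(y,\rho)$ is covered by $K$ boxes, where
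\[
\log K=O\big(k^2/m^{d-2}+k\log2k\big).
\]
\end{lemma}
\begin{proof}
Write $e_i=\ev_{d-2}(y_i)\in\FF_2^N$ and $D=D_{d-2}(m)$, and set
\[
r=\lceil2k/D\rceil,\qquad s=r+\lceil2\log2k\rceil+1,\qquad g=\lceil4(2ks+k+m)/m\rceil.
\]
Call a subspace $E\subseteq\FF_2^N\otimes\FF_2^s$ \emph{thin} if $\dim\{e:e\otimes c\in E\}<D$ for every nonzero $c\in\FF_2^s$. Given a list $L=(L_1,\dots,L_k)$ of subspaces of $\FF_2^s$, each of dimension at most $2$, define
\[
\Theta_L:\bigoplus_iL_i\to\FF_2^N\otimes\FF_2^s,\qquad(c_i)_i\mapsto\sum_ie_i\otimes c_i.
\]

\emph{A property of random labels.} We claim that with probability at least $1-2^{-m}$,
\begin{equation}\label{eq:thin}
\dim\ker\Theta_L\leq2g\quad\text{for every $L$ such that the image of $\Theta_L$ is thin.}
\end{equation}
Fix $L$, reveal the labels in order, and let $E_i=\sum_{j\leq i}e_j\otimes L_j$. Call step $i$ unlucky if $E_{i-1}$ is thin and contains $e_i\otimes c$ for some nonzero $c\in L_i$. By Fact~\ref{fact:rank}, this has conditional probability at most $3\cdot2^{-m/2}\leq2^{-m/4}$. There are at most $2^{2ks}$ lists, so the probability that some list has at least $g$ unlucky steps is at most $2^{2ks+k-gm/4}\leq2^{-m}$. If $E_k$ is thin, then so is every $E_i$, and every step that is not unlucky raises the dimension by $\dim L_i$. This proves Eq.~\eqref{eq:thin}.

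Assume Eq.~\eqref{eq:thin} and take $(a,b)\in\calS(y,\rho)$. We will describe a box containing $(a,b)$ with $O(ks)$ bits, which proves the lemma.

\emph{Choosing a projection.} There is a linear map $P:\FF_2^\rho\to\FF_2^s$ under which any $2r$ linearly independent vectors among $a_1,\dots,a_k$ have images of rank greater than $r$. Indeed, a random map fails with probability at most $k^{2r}\binom{2r}{r}2^{-(s-r)r}<1$.

Start with $\pi=P$ and let $L_i=\mathrm{span}(\pi a_i,\pi b_i)$. If the image of $\Theta_L$ is not thin, take a vector $c$ witnessing this, compose $\pi$ with a linear map of $\FF_2^s$ whose kernel is $\{0,c\}$, and update $L$. The dimension of the image drops by at least $D$. It started at no more than $2k$, so after at most $r$ steps the image is thin. Now $\pi$ is $P$ followed by a map with kernel of dimension at most $r$. By the choice of $P$, the vectors $a_i$ with $L_i=0$ span a space of dimension less than $2r$.

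\emph{The description.} We record three things.
\begin{enumerate}
\item All $\pi a_i$ and $\pi b_i$. This takes $2ks$ bits and determines $L$.
\item The vectors $a_i$ with $L_i=0$. A spanning set and the coefficients take $2r(\rho+k)$ bits.
\item For each coordinate $\nu\in[\rho]$, the tuple $(b_{i,\nu}\,\pi a_i+a_{i,\nu}\,\pi b_i)_i$. It lies in $\ker\Theta_L$ by Eq.~\eqref{eq:S}, so these tuples take $2g\rho$ bits in total.
\end{enumerate}
If $L_i\neq0$, take the first coordinate in which $(\pi a_i,\pi b_i)$ has entries $(\beta,\beta')\neq(0,0)$. Reading this coordinate in the third item gives the vector $\beta b_i+\beta'a_i$. If $L_i=0$, the second item gives $a_i$. The record therefore determines a box containing $(a,b)$. Since $\rho\leq m\leq2k$, its length is $O(ks)$.
\end{proof}

\subsection{Information bound in Theorem~\ref{thm:all}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
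Choose an integer $m_0=\Theta(k^{1/(d-1)})$ such that $m_0\geq\max\{64,4\log2k\}$ and $D_{d-1}(m_0)\geq k$. Put $m_j=2^jm_0$, and let $J$ be the least index with $m_J\geq n$. For $j<J$, a tuple $X$ \emph{passes test $j$} if the $m_j$-bit prefixes $y_1,\dots,y_k$ of its entries satisfy the following condition.
\begin{itemize}
\item If $m_j<2k$, the $\ev_{d-1}(y_i)$ are linearly independent and the conclusion of Lemma~\ref{lem:cover} holds.
\item If $m_j\geq2k$, the $y_i$ are linearly independent.
\end{itemize}
A uniform $X$ fails with probability at most $k2^{-m_j/2}+2^{-m_j}$ in the first case and $2^{k-m_j}$ in the second. Both are at most $2^{-m_j/4}$. For $0\leq j\leq J$, let $\calG_j$ consist of the tuples that pass tests $j,\dots,J-1$ and, if $j\geq1$, fail test $j-1$. These sets partition all tuples, and
\begin{equation}\label{eq:mass}
\Pr[X\in\calG_j]\leq2^{-m_j/8}\qquad(j\geq1).
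\end{equation}

We claim that for some constant $C\geq1$, every $v$ supported on $\calG_j$ satisfies
\begin{equation}\label{eq:L4}
\big(\EE_f|\phi_v(f)|^4\big)^{1/4}\leq2^{Ckm_j}\|v\|_2.
\end{equation}
Let $f_{>m}$ be the part of $f$ whose monomials contain a variable beyond the first $m$, and define
\[
Z_m=\sum_{y\in(\FF_2^m)^k}\Big|\sum_{z\in(\FF_2^{n-m})^k}v(y,z)(-1)^{\sum_if_{>m}(y_i,z_i)}\Big|^2.
\]
Then $Z_n=\|v\|_2^2$, and $|\phi_v|^2\leq2^{km}Z_m$ by Cauchy--Schwarz. Condition on $f_{>m+\rho}$. The polynomial $h=f_{>m}-f_{>m+\rho}$ is distributed as in Lemma~\ref{lem:step}. The inner sum for $y$ has the form in that lemma, with coefficients $\alpha_y$ such that $\sum_y\|\alpha_y\|_2^2=Z_{m+\rho}$. Suppose the lemma applies with constant $K$ to every prefix $y$ that occurs in the support of $v$. The triangle inequality in $L^2$ then gives $\EE_hZ_m^2\leq KZ_{m+\rho}^2$.

We apply this starting from $m=\min\{m_j,n\}$ and stop on reaching $n$. From $m_i<2k$ we step to $\min\{m_{i+1},n\}$, using Lemma~\ref{lem:cover}. From $m_i\geq2k$ we step directly to $n$, with $K=3^k$. There are $O(\log2k)$ steps, and the sum of $\log K$ over them is
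\[
O\big(k^2/m_0^{d-2}+k\log^22k\big)=O(km_0).
\]
This proves Eq.~\eqref{eq:L4}.

Now fix a rank-one POVM and write $\phi=\sum_j\phi_j$, where $\phi_j(o,f)=\phi_{v_o1_{\calG_j}}(f)$. Let $\theta=1/(64Ck)$, and define $p$ by $1/p=(1-\theta)/2+\theta/4$. H\"older's inequality gives $\|\phi_j\|_p\leq\|\phi_j\|_2^{1-\theta}\|\phi_j\|_4^\theta$. By Eqs.~\eqref{eq:complete}, \eqref{eq:mass} and~\eqref{eq:L4},
\[
\|\phi_0\|_p\leq2^{m_0/64},\qquad\|\phi_j\|_p\leq2^{-m_j/32+m_j/64}=2^{-m_j/64}\quad(j\geq1).
\]
Hence $\|\phi\|_p\leq2^{m_0/64}+1\leq2^{m_0/32}$. Since $2p/(p-2)=4/\theta$, Lemma~\ref{lem:moment} gives
\[
I(f;o)\leq8Ckm_0=O(k^{d/(d-1)}).
\]
The sample bound follows from Lemma~\ref{lem:fano} with $\gamma=O(k^{1/(d-1)})$.
\end{proof}

\section{Learning binary phase states with blocks of size at most $cn^{d-5}$}\label{sec:flat}

\begin{theorem}\label{thm:flat}
For every fixed $d\geq6$ there is $c>0$ such that, for large $n$ and all $k\leq cn^{d-5}$, we have $\Acc_2(n,d,k)\leq6k$. In this range the non-adaptive sample complexity is $M_2(n,d,k)=\Theta(n^d)$.
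\end{theorem}

Call a set $w\subseteq\FF_2^n$ \emph{cancelling} if $\sum_{x\in w}\ev_d(x)=0$. Call a tuple $X\in(\FF_2^n)^k$ \emph{good} if its entries are distinct and no nonempty set $T$ of its entries is contained in a cancelling set of size at most $4|T|$. The theorem rests on the following statement.

\begin{prop}\label{prop:good}
For every fixed $d\geq6$ there is $c>0$ such that, for $k\leq cn^{d-5}$, a uniform $X$ is good with probability $1-2^{-\Omega(n)}$.
\end{prop}

We first derive the theorem and then prove the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $w$ be the symmetric difference of two or four good tuples, regarded as sets. It has even size, so $\EE_f(-1)^{\sum_{x\in w}f(x)}$ is $1$ if $w$ is cancelling and $0$ otherwise. One of the tuples contains at least a quarter of $w$, so $w$ is cancelling only when it is empty.

Let $\calG$ be the set of good tuples and let $v$ be supported on $\calG$. It follows that the second and fourth moments of $|\phi_v(f)|$ are unchanged if $f$ is replaced by a uniformly random Boolean function. Fact~\ref{fact:bonami} then gives
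\[
\EE_f|\phi_v|^4\leq9^k(\EE_f|\phi_v|^2)^2.
\]
Fix a rank-one POVM, and let $\tilde o$ be its outcome on the normalized projection of $\ket{\psi_f}^{\otimes k}$ onto the span of $\calG$. The normalization does not depend on $f$. By Jensen's inequality,
\[
I(f;\tilde o)\leq\log\sum_{\tilde o}\frac{\EE_f\big[\Pr(\tilde o|f)^2\big]}{\EE_f\Pr(\tilde o|f)}\leq k\log9.
\]
By Proposition~\ref{prop:good}, the projection moves the state by at most $\delta=2^{-\Omega(n)}$ in trace distance. We can therefore couple $\tilde o$ with the true outcome $o$ so that $\Pr[o\neq\tilde o]\leq\delta$. Conditioning on whether they agree gives
\[
H(f|\tilde o)\leq H(f|o)+1+\delta\log|\calP_2(n,d)|.
\]
Thus $I(f;o)\leq k\log9+2\leq6k$ for large $n$. Lemma~\ref{lem:fano} gives the lower bound on $M_2$, and the single-copy algorithm of~\cite{ABDY} matches it.
\end{proof}

\subsection{Tame columns}

Let $u$ be a binary matrix with rows $u_1,\dots,u_\ell$, and let $t$ be an integer with $1\leq t\leq\ell\leq4t$. The space of degree-$j$ relations among the rows is
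\[
\calR_j(u)=\Big\{c\in\FF_2^\ell:\sum_ic_i\,\ev_j(u_i)=0\Big\}.
\]
We have $\calR_j(u)\subseteq\calR_{j-1}(u)$. Appending a column $z\in\FF_2^\ell$ to $u$ replaces $\calR_j(u)$ by
\begin{equation}\label{eq:append}
\{c\in\calR_j(u):c*z\in\calR_{j-1}(u)\}.
\end{equation}

\begin{dfn}
Let $\eta=10^{-4}$. A vector $z\in\FF_2^\ell$ is \emph{tame} for $u$ if $z\in\calR_{d-1}(u)$ and, for each $j\in\{d-4,\dots,d-1\}$, appending $z$ lowers $\dim\calR_j(u)$ by at most $\eta t$.
\end{dfn}

\begin{lemma}\label{lem:tame}
Suppose the rows of $u$ are distinct and $\ev_{d-5}(u_1),\dots,\ev_{d-5}(u_t)$ are linearly independent. Let $A\subseteq\FF_2^t$ be the set of restrictions of tame vectors to their first $t$ coordinates. Then $|A|\leq2^{(1-\kappa)t}$ for an absolute constant $\kappa>0$.
\end{lemma}
\begin{proof}
We show that $A+A$ shatters no set of size at least $0.9t$. This implies $|A|\leq2^t-1$, and by Fact~\ref{fact:dm} it also implies $|A|\leq2\binom{t}{\leq0.45t}\leq2\cdot2^{0.993t}$. The first bound proves the lemma for bounded $t$, and the second proves it for large $t$.

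Suppose $A+A$ shatters $J\subseteq[t]$, with $|J|\geq0.9t$. For each $x\in\FF_2^J$ choose a sum $F(x)\in\FF_2^\ell$ of two tame vectors such that $F(x)|_J=x$. Write $\calR_j=\calR_j(u)$. Since $F(x)\in\calR_{d-1}$, the space $\calR_{d-1}$ projects onto $\FF_2^J$.

\emph{A test that separates $J$ from the other rows.} We adapt the long-code test of Bellare, Goldreich and Sudan~\cite{BGS}. Choose independent uniform $x,x',x''\in\FF_2^J$ and a uniform affine function $\lambda$, which we identify with the vector $(\lambda(u_i))_{i\leq\ell}$. Let
\[
\tau=F(x'')+F(x''+x*x'+\lambda|_J)+F(x)*F(x')+\lambda.
\]
This vector always vanishes on $J$. Fix $i\notin J$ and let $G(x)=(-1)^{F(x)_i}$. Fourier expansion gives
\[
\EE(-1)^{\tau_i}=\sum_{S\subseteq J}\widehat G(S)^2\;
\EE_\lambda(-1)^{\lambda(u_i)+\sum_{j\in S}\lambda(u_j)}\;
\EE_{x,x'}(-1)^{\sum_{j\in S}x_jx'_j+F(x)_iF(x')_i}.
\]
The average over $\lambda$ vanishes unless $|S|$ is odd and $\sum_{j\in S}u_j=u_i$. As the rows are distinct, this forces $|S|\geq3$. For bits $a,a'$ we have $(-1)^{aa'}=\mathrm{Re}[(1-\omega_4)\omega_4^a\omega_4^{a'}]$. The matrix with entries $(-1)^{\sum_{j\in S}x_jx'_j}$ has operator norm $2^{|J|-|S|/2}$. Hence the last average has absolute value at most $\sqrt2\cdot2^{-|S|/2}\leq1/2$. By Parseval's identity, $|\EE(-1)^{\tau_i}|\leq1/2$.

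Let $\sigma$ and $\sigma'$ be independent, each a sum of four independent copies of $\tau$, and set
\[
b=(\mathbf1+\sigma)*(\mathbf1+\sigma').
\]
Then $b=1$ on $J$, and $\Pr[b_i=1]\leq(17/32)^2$ for $i\notin J$. There are at most $3.1t$ such indices. We can therefore fix the random choices so that $b$ has at most $0.88t$ ones outside $J$.

\emph{Multiplying relations by $b$.} Say that a vector $g$ has \emph{type} $(s,e)$ if, for every $j$ with $d-5+s\leq j\leq d-1$, multiplication by $g$ maps a subspace of $\calR_j$ of codimension at most $e\eta t$ into $\calR_{j-s}$. If $g$ and $g'$ have types $(s,e)$ and $(s',e')$, then $g+g'$ has type $(\max\{s,s'\},e+e')$, by intersecting the two subspaces. Also $g*g'$ has type $(s+s',e+e')$, by taking a preimage.

The vector $\mathbf1$ has type $(0,0)$, and affine functions have type $(1,0)$. Tame vectors have type $(1,1)$ by Eq.~\eqref{eq:append}. So $F(x)$ has type $(1,2)$, each $\tau$ has type $(2,8)$, and $b$ has type $(4,64)$. Thus there is a subspace $\calR'\subseteq\calR_{d-1}$ of codimension at most $64\eta t$ with $b*\calR'\subseteq\calR_{d-5}$. Projecting onto $J$ gives
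\[
\dim(b*\calR')\geq|J|-64\eta t>0.89t.
\]
On the other hand, no nonzero element of $\calR_{d-5}$ is supported on $J$, by the independence assumption. An element of $b*\calR'$ is therefore determined by its entries outside $J$, so $\dim(b*\calR')\leq0.88t$. This is a contradiction.
\end{proof}

\subsection{Counting tuples that lie in small cancelling sets}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Let $\varepsilon=\kappa/6$ and $m=\lceil\varepsilon n\rceil$. Choose $c$ so that $cn^{d-5}\leq D_{d-5}(m)$. Call a $t$-tuple $T$ \emph{bad} if the vectors $\ev_{d-5}$ of its $m$-bit prefixes are linearly independent and $T$ is contained in a cancelling set of size at most $4t$. We count bad tuples for $1\leq t\leq k$.

Given a bad $T$, write such a cancelling set as an $\ell\times n$ matrix $w$ whose first $t$ rows are $T$. There are $\lceil2\log\ell\rceil$ linear combinations of the columns of $w$ that distinguish all its rows, since random combinations do so with positive probability. Let $u$ consist of these combinations and the first $m$ columns of $w$. While some column of $w$ is not tame for $u$, append it to $u$.

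The columns of $u$ are always linear combinations of those of $w$. Since $w$ is cancelling, every column of $w$ lies in $\calR_{d-1}(u)$. Each appended column therefore lowers
\[
\sum_{j=d-4}^{d-1}\dim\calR_j(u)\leq16t
\]
by more than $\eta t$, and the process stops within $16/\eta$ steps. The final matrix $u$ has $m+O(\log n)$ columns and satisfies the assumptions of Lemma~\ref{lem:tame}. Every column of $T$ lies in the set $A$ determined by $u$ and $t$. Counting the choices of $u$ and then the $n$ columns of $T$, the number of bad $t$-tuples is at most
\[
2^{4t(m+O(\log n))}\cdot2^{(1-\kappa)tn}\leq2^{(1-\varepsilon)tn}
\]
for large $n$.

A uniform $X$ thus has a bad subtuple with probability at most $\sum_{t\geq1}k^t2^{-\varepsilon tn}=2^{-\Omega(n)}$. By Fact~\ref{fact:rank}, the vectors $\ev_{d-5}$ of its $m$-bit prefixes are dependent with probability at most $k2^{-m/2}$. If neither event occurs, then $X$ is good.
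\end{proof}

\section{Learning quadratic generalized phase states}\label{sec:quad}

\begin{theorem}\label{thm:quad}
Fix an integer $q\geq2$. The non-adaptive $k$-copy sample complexity of quadratic phase states over $\ZZ_q$ is
\[
M_q(n,2,k)=\begin{cases}\Theta(n^2)&\text{if }k<q,\\ \Theta(n)&\text{if }k\geq q.\end{cases}
\]
Moreover, $\Acc_q(n,2,k)\leq16k^2\log q$ whenever $k<q$.
\end{theorem}

Write $f(x)=\sum_ib_ix_i+\sum_{i<j}A_{ij}x_ix_j$, with $A$ symmetric and zero on the diagonal. View a tuple $X$ as a $k\times n$ matrix with columns $z_1,\dots,z_n\in\{0,1\}^k$. Then
\begin{equation}\label{eq:columns}
f(x_1)+\dots+f(x_k)=\sum_ib_i\,(z_i\cdot z_i)+\sum_{i<j}A_{ij}\,(z_i\cdot z_j)\pmod q.
\end{equation}

\subsection{Learning algorithm in Theorem~\ref{thm:quad}}

We first note that distinct states in the family have fidelity at most $1-\gamma$, where $\gamma>0$ depends only on $q$. To see this, take a monomial of largest degree in $f-f'$. For every setting of the variables outside it, $f-f'$ is nonconstant on the remaining cube of at most four points. Fact~\ref{fact:shadow} now gives $M_q(n,2,1)=O(n^2)$, as shown for even $q$ in~\cite{ABDY}.

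For $k\geq q$ we apply the following POVM to each of $O(n)$ blocks of $q$ copies.
\begin{enumerate}
\item For each $j$, measure the $q$ qubits of column $j$. One projector is $\proj{0^q}+\proj{1^q}$, for which we record $w_j=0$. The others are $\proj z$ for nonconstant $z$, for which we record the Hamming weight $w_j=|z|$.
\item For each $i$ with $w_i=0$, apply the POVM $\{\frac2q\proj{\chi_c}\}_{c\in\ZZ_q}$, where $\ket{\chi_c}=(\ket{0^q}-\omega_q^c\ket{1^q})/\sqrt2$. Record the outcome $c_i$.
\end{enumerate}
The second step is the measurement that~\cite{ABDY} applies to one qubit per copy. The first step lets us apply it to a constant fraction of the columns at once.

All amplitudes have the same modulus, so the $w_j$ are independent, and each takes every value in $\ZZ_q$ with probability at least $2^{-q}$. Inner products between constant columns vanish modulo $q$. By Eq.~\eqref{eq:columns}, the constant columns are left, up to a global phase, in the product state
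\[
\bigotimes_{i:\,w_i=0}\frac{\ket{0^q}+\omega_q^{A_i\cdot w}\ket{1^q}}{\sqrt2},
\]
where $A_i$ is the $i$th row of $A$. Hence $c_i$ never equals $A_i\cdot w$, and it takes each other value with probability at least $\frac2q\sin^2(\pi/q)\geq q^{-3}$.

We discard a candidate $a\in\ZZ_q^n$ for the $i$th row, with $a_i=0$, whenever $w_i=0$ and $c_i=a\cdot w$. The true row is never discarded. A wrong candidate differs from it at some $j\neq i$. For any values of the other entries of $w$, at least one of $w_j=0$ and $w_j=1$ gives $a\cdot w\neq A_i\cdot w$. So each block discards $a$ with probability at least $4^{-q}q^{-3}$. There are fewer than $nq^n$ wrong candidates in total, and $O(n)$ blocks discard them all with probability $0.9$.

To find $b$, we also measure $O(n)$ single copies in random Clifford bases, chosen in advance. Once $A$ is known only $q^n$ states remain, and Fact~\ref{fact:shadow} identifies the right one with probability $0.9$. Thus $M_q(n,2,k)=O(n)$ for $k\geq q$. Holevo's bound gives the matching $\Omega(n)$.

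\subsection{Lower bound in Theorem~\ref{thm:quad}}

On $(\ZZ_q^k)^4$ consider the bilinear form
\[
\beta(z,\tilde z)=z^1\cdot\tilde z^1+z^2\cdot\tilde z^2-z^3\cdot\tilde z^3-z^4\cdot\tilde z^4.
\]
A subgroup is \emph{isotropic} if $\beta$ vanishes on every pair of its elements.

\begin{lemma}\label{lem:entropy}
Let $k<q$ and let $W$ be an isotropic subgroup. Every random variable $z$ with values in $W\cap\{0,1\}^{4k}$ satisfies $H(z)\leq\frac12\sum_{s=1}^4H(z^s)$.
\end{lemma}

We first use the lemma to complete the proof of Theorem~\ref{thm:quad}. Let $v$ be a unit vector, and expand $\EE_f|\phi_v|^4$ as a sum over $Z=(X^1,X^2,X^3,X^4)$. View $Z$ as a matrix with columns $z_1,\dots,z_n\in\{0,1\}^{4k}$. By Eq.~\eqref{eq:columns}, a term survives only if $\beta(z_i,z_j)=0$ for all $i$ and $j$, including $i=j$. The columns then generate an isotropic subgroup, so
\[
\EE_f|\phi_v|^4\leq\sum_{W\text{ isotropic}}\Lambda_W,
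\qquad
\Lambda_W=\sum_{Z\in(W\cap\{0,1\}^{4k})^n}\ \prod_{s=1}^4|v(X^s)|.
\]
If $\Lambda_W>0$, draw $Z$ with probability proportional to its term in $\Lambda_W$. Nonnegativity of relative entropy gives $\EE\log|v(X^s)|^2\leq-H(X^s)$. Therefore
\[
\log\Lambda_W=H(Z)+\sum_s\EE\log|v(X^s)|\leq H(Z)-\tfrac12\sum_sH(X^s).
\]
Applying Lemma~\ref{lem:entropy} to the conditional distribution of each column gives
\[
H(Z)=\sum_jH(z_j|z_{<j})\leq\tfrac12\sum_s\sum_jH(z_j^s|z_{<j})\leq\tfrac12\sum_sH(X^s).
\]
So $\Lambda_W\leq1$. Every subgroup of $\ZZ_q^{4k}$ is generated by $4k$ elements, so there are at most $q^{16k^2}$ subgroups. Lemma~\ref{lem:moment} with $p=4$ yields $\Acc_q(n,2,k)\leq16k^2\log q$, and Lemma~\ref{lem:fano} yields $M_q(n,2,k)=\Omega(n^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
For a $W$-valued random variable $\xi$, put $\Phi(\xi)=H(\xi)-\frac12\sum_sH(\xi^s)$. Let $\Phi_*$ be the maximum of $\Phi$ over all distributions on $W$.

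We first show that the maximum is attained by the uniform distribution on a subgroup. This is the Brascamp--Lieb theorem for finite abelian groups~\cite{Chr,BJ}, and we recall a short doubling argument. For independent $\xi$ and $\zeta$,
\begin{align*}
H(\xi)+H(\zeta)&=H(\xi+\zeta)+H(\xi\mid\xi+\zeta),\\
H(\xi^s)+H(\zeta^s)&\geq H(\xi^s+\zeta^s)+H(\xi^s\mid\xi+\zeta).
\end{align*}
Thus $\Phi(\xi)+\Phi(\zeta)\leq\Phi(\xi+\zeta)+\Phi_*$, and sums of independent maximizers are maximizers. Translate a maximizer so that its support contains $0$. Its convolution powers converge to the uniform distribution on a subgroup $U\subseteq W$, which is a maximizer by continuity.

Next we use isotropy. Let $U_s\subseteq\ZZ_q^k$ be the $s$th projection of $U$, and let
\[
N_s=\{x\in U_s:x\cdot x'=0\text{ for all }x'\in U_s\},\qquad U'=U\cap\prod_sN_s.
\]
The form $\beta$ induces a nondegenerate form on $\prod_sU_s/N_s$, which identifies this group with its character group. The subgroup $U/U'$ is contained in its own annihilator, so
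\[
|U/U'|^2\leq\prod_s|U_s|/|N_s|.
\]
Let $\xi$ be uniform on $U'$ and independent of $z$. Then
\[
\Phi(\xi)\geq\log|U'|-\tfrac12\sum_s\log|N_s|\geq\log|U|-\tfrac12\sum_s\log|U_s|=\Phi_*.
\]

Finally, suppose two vectors in $\{0,1\}^{4k}$ differ by some $\delta\in U'$. Then $\delta^s\in N_s$, so $\delta^s\cdot\delta^s=0$ modulo $q$. This inner product is the Hamming distance between their $s$th parts, which is at most $k<q$. The two vectors are therefore equal. It follows that $z+\xi$ determines $z$, so $H(z+\xi)=H(z)+H(\xi)$. Also $H(z^s+\xi^s)\leq H(z^s)+H(\xi^s)$. Hence
\[
\Phi_*\geq\Phi(z+\xi)\geq\Phi(z)+\Phi(\xi)\geq\Phi(z)+\Phi_*,
\]
which gives $\Phi(z)\leq0$.
\end{proof}

\end{document}
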